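\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{How much can extrapolation away from the initial point accelerate the strongly convergent proximal-point method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inertial Solodov--Svaiter method of Alves, Navarro Caballero, Geremia and Marcavillaca extrapolates each iterate away from the initial point, with a parameter $\beta_k$. We ask how much this step can gain. Let $\kappa$ be the initial distance to the solution set divided by the scaled residual tolerance; the known complexity bound is $O(\kappa^2)$. If the parameters $\beta_k\in[0,\overline\beta]$, $\overline\beta\le1$, are chosen optimally for each operator, we prove that the worst-case number of iterations has the exact order $\kappa\log\kappa+\min\{\kappa^2,\kappa/\overline\beta\}$. So the gain can be almost quadratic, but the order $\kappa$ of Halpern's iteration is never reached. If instead $\beta_k$ is computed from the past iterations by any deterministic rule, then $\Omega(\kappa^{3/2})$ iterations are necessary.

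\medskip\noindent
2020 Mathematics Subject Classification: 47H05, 47J25, 90C60.
\end{abstract}

\section{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\Ha$. This paper concerns the \emph{monotone inclusion problem}
\begin{equation}\label{eq:prob}
0\in T(x).
\end{equation}
The proximal-point (PP) method \cite{Roc76} for \eqref{eq:prob} converges weakly but not always strongly \cite{Gul91}. Solodov and Svaiter \cite{SS00} obtained strong convergence by projecting the initial point $x_0$ onto the intersection of two half-spaces, a device that goes back to Haugazeau \cite{Hau68}.

Alves, Navarro Caballero, Geremia and Marcavillaca \cite{ANGM} proposed taking the proximal step of this method at a twice extrapolated point,
\[
w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad \widetilde w_k=w_k+\beta_k(w_k-x_0).
\]
The first extrapolation is the usual inertial one. The second, which pushes the point \emph{away from} $x_0$, is particular to their scheme. Let $d_0$ be the distance from $x_0$ to $T^{-1}(0)$, let $\lambda$ be the proximal stepsize, and suppose $d_0\le\kappa\lambda\rho$. By \cite[Theorem 3.7]{ANGM}, a residual of norm at most $\rho$ is found in $O(\kappa^2)$ iterations, with a constant that increases with the $\beta_k$. This shows that the second extrapolation is admissible, but not that it is useful. Halpern's iteration, which pulls the point \emph{toward} $x_0$, needs only $O(\kappa)$ iterations \cite{Kim21,Lie21}.

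We ask what the second extrapolation can gain. To isolate its effect, we take $\alpha_k\equiv0$ and exact proximal steps. The answer depends on whether $\{\beta_k\}$ is chosen with knowledge of $T$ (\emph{off-line}) or from the past iterations only (\emph{on-line}).

\medskip\noindent{\bf Main contributions.} Let $0\le\beta_k\le\overline\beta\le1$.
\begin{itemize}
\item[(i)] The off-line complexity has the exact order $\kappa\log\kappa+\min\{\kappa^2,\kappa/\overline\beta\}$ (Theorem \ref{th:off}). For each $\kappa$, a single operator on $\R^3$ gives the lower bound for all parameter sequences at once.
\item[(ii)] The on-line complexity is $\Omega(\kappa^{3/2})$ (Theorem \ref{th:on}). Thus nearly optimal parameter sequences exist for every operator, but every deterministic feedback rule misses them by a power of $\kappa$ in the worst case.
\end{itemize}

\noindent{\bf Most related works.} General accounts of Haugazeau-type methods are given in \cite{BC01,Com24}. The two extrapolations of \cite{ANGM} were carried over to projective splitting in \cite{ANM}. The closest lower bounds we know are those of Pang \cite{Pan15}. They concern the objective value of Haugazeau's method for intersections of convex sets, without extrapolation. For general resolvent-based methods, Park and Ryu \cite{PR22} proved that the order $\kappa$ is optimal. Both of our lower bounds exceed this order, so they have to use the form of the method.

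We borrow four tools. Slow planar rotations are the worst case of the PP method \cite{GY20}. Building the operator while the method runs is the resisting-oracle technique of \cite{NY83}. Accumulating the multipliers of successive projections is familiar from level methods \cite{CJN14}. Our comparison point in Proposition \ref{pr:up} lies on Browder's approximating curve \cite{Bro67}.

\medskip\noindent{\bf Organization of the paper.} Section \ref{sec:pre} collects elementary facts. Section \ref{sec:off} states the algorithm and determines its off-line complexity. Section \ref{sec:on} proves the on-line lower bound.

\subsection{General notation}
We write $P_C$ for the projection onto a closed convex set $C$. A set of pairs in $\Ha\times\Ha$ is \emph{monotone} if $\inner{y-y'}{v-v'}\ge0$ for any two of its elements $(y,v)$ and $(y',v')$; two pairs satisfying this inequality are called \emph{compatible}. We identify $\R^2$ with $\C$, so that $\inner{\zeta}{\zeta'}=\mathrm{Re}(\overline\zeta\zeta')$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

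\section{Preliminaries and basic results}\label{sec:pre}

We first describe the projection of the origin onto two half-spaces.

\begin{lemma}\label{lm:proj}
Let $x,y,v\in\Ha$, and let $H=\{z\mid\inner{z-y}{v}\le0\}$ and $W=\{z\mid\inner{x}{z-x}\ge0\}$ have a common point. Put
\[
x^+=P_{H\cap W}(0),\qquad c=\inner{x-y}{v},\qquad \Delta=\norm{x^+}^2-\norm{x}^2 .
\]
There are $\tau,\nu\ge0$ such that $x^+=\tau x-\nu v$ and
\begin{equation}\label{eq:id}
\inner{x^+}{z-x^+}=\tau\inner{x}{z-x}+\nu\inner{y-z}{v}\quad\text{for all }z\in\Ha .
\end{equation}
Moreover:
\begin{enumerate}[label=\emph{(\alph*)}]
\item We have $\norm{x^+-x}^2\le\nu c\le\Delta$ and $(1-\tau)\norm{x}^2\le-\nu\inner{x}{v}$.
\item If $\tau>0$, then $x^+-x\perp x$ and equality holds throughout \emph{(a)}. If $\tau=0$, then $\norm{x^+}\le\norm{y}$.
\item If $c\ge\norm{v}^2>0$, then $\nu\ge1$ and $\Delta\ge\nu\norm{v}^2$.
\end{enumerate}
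Conversely, a nonnegative combination of $x$ and $-v$ that lies on both bounding hyperplanes equals $x^+$.
\end{lemma}
\begin{proof}
The constraints are affine, so the KKT conditions characterize $x^+$. They give the multipliers and the converse, and complementary slackness gives \eqref{eq:id}.

Let $g=\inner{x}{x^+-x}\ge0$, so that $\tau g=0$. Taking $z=x$ in \eqref{eq:id} gives $\nu c=\norm{x^+-x}^2+g$. Also $\Delta=\norm{x^+-x}^2+2g$ and $g=(\tau-1)\norm x^2-\nu\inner xv$. This proves (a) and the first part of (b). For the second part, take $z=y$ in \eqref{eq:id}. Finally, $x^+\in H$ gives $c\le\norm{x^+-x}\norm v$. In case (c) we get $c^2\le\nu c\norm v^2$, and the claim follows.
\end{proof}

Our examples rest on two facts. First, every monotone set of pairs lies in the graph of a maximal monotone operator $T$, by Zorn's lemma, and then $(T+I)^{-1}(y+v)=y$ for each of its pairs $(y,v)$. The second fact concerns rotations.

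\begin{lemma}\label{lm:rot}
For $m\in(0,1)$, let $\gamma=\gamma(m)=m+i\sqrt{m-m^2}$. Then $\mathrm{Re}\,\gamma=|\gamma|^2=m$ and, for all $\zeta\in\C$ and $\eta\ge0$,
\[
\inner{\gamma\zeta}{(1-\gamma)\zeta}=0,\qquad
\inner{\gamma\zeta+\eta}{(1-\gamma)\zeta-\eta}\ge-\eta|\zeta|-\eta^2 .
\]
\end{lemma}
\begin{proof}
The first product equals $(\mathrm{Re}\,\gamma-|\gamma|^2)|\zeta|^2=0$. The second therefore equals $\eta\,\mathrm{Re}((1-2\gamma)\zeta)-\eta^2$, and $|1-2\gamma|=1$.
\end{proof}

\section{The algorithm and its off-line iteration-complexity}\label{sec:off}

From now on, $T$ is maximal monotone and $T^{-1}(0)\neq\emptyset$. The following method is \cite[Algorithm 1]{ANGM} with exact steps, $\alpha_k\equiv0$ and $\lambda_k\equiv\lambda$. The main result of this section is Theorem \ref{th:off}.

\medskip\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm 1.} Input: $x_0\in\Ha$, $\lambda>0$ and $\overline\beta\in(0,1]$. For $k=0,1,\dots$:
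\begin{enumerate}
\item Choose $\beta_k\in[0,\overline\beta]$ and set $w_k=x_k+\beta_k(x_k-x_0)$.
\item Compute $y_k=(\lambda T+I)^{-1}(w_k)$ and $v_k=(w_k-y_k)/\lambda\in T(y_k)$.
\item Set $x_{k+1}=P_{H_k\cap W_k}(x_0)$, where
\[
H_k=\{z\mid\inner{z-y_k}{v_k}\le0\},\qquad W_k=\{z\mid\inner{z-x_k}{x_0-x_k}\le0\}.
\]
\end{enumerate}}}

\medskip
Some comments and definitions are in order.
\begin{enumerate}[label=(\roman*)]
\item Given $\rho>0$, let $N$ be the first $k$ with $\norm{v_k}\le\rho$, or $\infty$ if there is none. Setting $\beta_k=0$ for $k>N$ makes $\{\beta_k\}$ square-summable. So every terminating run extends to a strongly convergent one \cite[Theorem 3.6]{ANGM}.
\item A \emph{rule} is a family of arbitrary maps that give $\beta_k\in[0,\overline\beta]$ as a function of $(y_j,v_j)_{j<k}$. It may also depend on $x_0$, $\lambda$, $\rho$ and $\kappa$. With suprema taken over all $T$ such that $d_0\le\kappa\lambda\rho$, define
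\[
N_{\rm off}(\kappa,\overline\beta)=\sup_T\,\inf_{\{\beta_k\}}N,\qquad
N_{\rm on}(\kappa,\overline\beta)=\inf_{\text{rules}}\,\sup_T N .
\]
\item Replacing $T$ by $x\mapsto a\lambda T(x_0+x/a)$ with $a>0$ changes neither quantity. We therefore assume $x_0=0$ and $\lambda=1$, and we may fix $\rho$ as we like. We write
\[
t_k=1+\beta_k\in[1,2],\qquad r_k=\norm{x_k},\qquad G=I-(T+I)^{-1}.
\]
Then $w_k=t_kx_k$ and $v_k=G(w_k)$, and $G$ is monotone and nonexpansive.
\item We denote by $\tau_k,\nu_k,c_k,\Delta_k$ the quantities of Lemma \ref{lm:proj} at step $k$. Thus
\begin{equation}\label{eq:c}
c_k=\norm{v_k}^2-\beta_k\inner{x_k}{v_k},\qquad \Delta_k=r_{k+1}^2-r_k^2\ge0 .
\end{equation}
By \eqref{eq:id} and induction, a point $x^*\in H_0\cap\dots\cap H_k$ also lies in $W_k$. Hence $x_{k+1}$ is well defined and $r_{k+1}\le\norm{x^*}$. In particular, $r_k\le d_0$ for all $k$.
\end{enumerate}

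\subsection{The upper bound}

\begin{proposition}\label{pr:up}
If $\kappa\ge2$, then $N_{\rm off}(\kappa,\overline\beta)\le\kappa^2$ and $N_{\rm off}(\kappa,\overline\beta)=O(\kappa\log\kappa+\kappa/\overline\beta)$.
\end{proposition}
\begin{proof}
With $\beta_k\equiv0$, Lemma \ref{lm:proj}(c) gives $\Delta_k>\rho^2$ for $k<N$, so $N\le\kappa^2$. For the second bound, put $\delta=\rho/20$. We may assume $\norm{G(0)}>\rho$.

\smallskip\emph{A comparison point.} For $\mu>0$, let $z_\mu$ be the fixed point of the contraction $(1+\mu)^{-1}(T+I)^{-1}$. It is continuous in $\mu$ and satisfies $G(z_\mu)=-\mu z_\mu$. Monotonicity of $G$ gives $\norm{z_\mu}\le d_0$. Hence $\norm{G(z_\mu)}$ tends to $0$ as $\mu\to0$ and to $\norm{G(0)}$ as $\mu\to\infty$. So there are a unit vector $e$ and $P\le d_0$ with $G(Pe)=-\delta e$. As $G$ is nonexpansive, $P>19\delta$.

Let $R=P+2\delta$. Since $-\delta e\in T((P+\delta)e)$, monotonicity of $T$ yields
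\[
\inner{y_k-Re}{v_k}\ge\delta\big(P+\delta-\inner{e}{y_k}\big)-\delta\inner{e}{v_k}\ge\delta\big(R-\delta-\norm{w_k}\big).
\]
By \eqref{eq:id}, the numbers $\Phi_k=\inner{x_k}{Re-x_k}$ therefore satisfy
\begin{equation}\label{eq:Phi}
\Phi_{k+1}\ge\tau_k\Phi_k+\nu_k\delta\big(R-\delta-\norm{w_k}\big),\qquad \Phi_k\le r_k(R-r_k).
\end{equation}

\emph{The parameters.} Let $K\ge1$ be the first index with $r_K>R-4\delta$. Take $\beta_k=0$ for $k=0$ and for $k\ge K$. For $1\le k<K$, put
\[
b_k=\min\Big\{\overline\beta,\frac{R-r_k}{2r_k}\Big\},\qquad \psi_k(\beta)=\inner{x_k}{G((1+\beta)x_k)} .
\]
If $\psi_k(0)\ge0$, take $\beta_k=0$. Otherwise, if $\psi_k(b_k)\le0$, take $\beta_k=b_k$. In the remaining case, let $\beta_k$ be a zero of $\psi_k$ in $(0,b_k)$. In all three cases \eqref{eq:c} reads
\begin{equation}\label{eq:c2}
c_k=\norm{v_k}^2+b_k\max\{0,-\inner{x_k}{v_k}\}.
\end{equation}
Thus Lemma \ref{lm:proj}(c) applies at every step $k<N$.

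\smallskip\emph{The steps before $K$.} Define $\Lambda_0=0$ and $\Lambda_{k+1}=\tau_k\Lambda_k+\nu_k$. For $k<K$ we have $\norm{w_k}\le(R+r_k)/2$, and so $R-\delta-\norm{w_k}\ge(R-r_k)/4$. As $r_k$ is nondecreasing, induction in \eqref{eq:Phi} gives $\Phi_{k+1}\ge\Lambda_{k+1}\delta(R-r_k)/4$ for $k<K$. Consequently,
\begin{equation}\label{eq:Lam}
\Lambda_k\le4r_k/\delta\quad(k<K),\qquad \Phi_K\ge0\quad\text{if }K<\infty .
\end{equation}
For $1\le k<K$, Lemma \ref{lm:proj}(a) and \eqref{eq:c2} give $(1-\tau_k)r_k^2\le\Delta_k/b_k$. It follows that
\[
(1-\tau_k)r_k\le3(r_{k+1}-r_k)/b_k .
\]
Indeed, $\Delta_k\le3r_k(r_{k+1}-r_k)$ if $r_{k+1}\le2r_k$, and $r_k\le r_{k+1}-r_k$ otherwise. If also $k<N$, then $\nu_k\ge1$, and \eqref{eq:Lam} gives
\[
\Lambda_{k+1}-\Lambda_k\ge1-\frac{12}{\delta}(r_{k+1}-r_k)\Big(\frac1{\overline\beta}+\frac{2d_0}{R-r_k}\Big).
\]
We sum these inequalities, use $\Lambda_1\ge1$, and compare with $\int dr/(R-r)$. For all $k<\min\{K,N\}$ this gives
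\[
k\le\frac{4d_0}{\delta}+\frac{12d_0}{\delta}\Big(\frac1{\overline\beta}+2\log\frac{R}{4\delta}\Big).
\]
Hence $\min\{K,N\}=O(\kappa\log\kappa+\kappa/\overline\beta)$.

\smallskip\emph{The steps after $K$.} Suppose $K<N$ and let $D_k=\max\{0,-\Phi_k\}$. We claim that $D_k\le(r_k^2-r_K^2)/4$ for $K\le k\le N$. This holds at $k=K$ by \eqref{eq:Lam}. If it holds at $k$, then
\[
r_k(r_k-R)\le D_k\le r_k(r_k-r_K)/2\le r_k(r_k-R+4\delta)/2 ,
\]
so $r_k\le R+4\delta$ and $D_k\le4\delta r_k$. Lemma \ref{lm:proj}(b) gives $\tau_k\le1+\nu_k\norm{v_k}/r_k$. For $k<N$, we conclude from \eqref{eq:Phi} and Lemma \ref{lm:proj}(c) that
\[
D_{k+1}\le D_k+4\delta\nu_k\norm{v_k}+5\delta^2\nu_k\le D_k+\Big(\frac{4\delta}{\rho}+\frac{5\delta^2}{\rho^2}\Big)\Delta_k\le D_k+\frac{\Delta_k}4 .
\]
This proves the claim. Therefore $r_k-r_K\le8\delta$ and $(k-K)\rho^2\le r_k^2-r_K^2\le16\delta d_0$ for $K\le k\le N$, which gives $N-K\le\kappa$.
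\end{proof}

\subsection{The lower bound}

The next example has a small drift along an axis through $x_0$ and a slow rotation around that axis. Fast progress along the axis excites the rotation, and no choice of $\beta_k$ damps it quickly.

\begin{proposition}\label{pr:low}
Let $\dim\Ha\ge3$ and let $\kappa$ be large. There is an operator $T$ with $d_0\le\kappa\rho$ such that, for every $\overline\beta\in(0,1]$ and every sequence $\{\beta_k\}\subset[0,\overline\beta]$,
\[
N=\Omega\big(\kappa\log\kappa+\min\{\kappa^2,\kappa/\overline\beta\}\big).
\]
\end{proposition}
\begin{proof}
Let $M=8e^{10}$, $m=2M/\kappa$, $\rho=m/2$ and $\gamma=\gamma(m)$. We work in a subspace $\R\times\C$ of $\Ha$.

\smallskip\emph{The operator.} For $h\ge1$ and $|\zeta|\le2M$, prescribe
\[
G(h,\zeta)=(-a(h),\gamma\zeta),\qquad a(h)=\min\{m,\max\{M-h,0\}\}.
\]
Also prescribe $G(0)=-(1,m^2)$. The pairs $(w-G(w),G(w))$ with $w\ne0$ are compatible with one another, by Lemma \ref{lm:rot} and because $-a(h)$ and $h+a(h)$ are nondecreasing. They are compatible with the pair at $w=0$, because the relevant product is at least
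\[
(1-a(h))(h+a(h)-1)-2Mm^2-m^4\ge(1-m)m-2Mm^2-m^4>0 .
\]
Let $T$ be a maximal monotone extension. Since $0\in T(M,0)$, we have $d_0\le M=\kappa\rho$.

\smallskip\emph{The iterates.} Write $x_k=(h_k,\zeta_k)$, so that $x_1=(1,m^2)$. While $h_k\ge1$, the point $w_k$ lies in the prescribed region, and
\[
h_{k+1}=\tau_kh_k+\nu_ka(t_kh_k),\qquad \zeta_{k+1}=(\tau_k-\nu_kt_k\gamma)\zeta_k .
\]
Then $h_{k+1}\ge h_k$. This is clear if $\tau_k\ge1$. Otherwise, $x_{k+1}\in W_k$ gives
\[
h_k(h_{k+1}-h_k)\ge(1-\tau_k+\nu_kt_km)|\zeta_k|^2\ge0 .
\]
So the recursion holds for all $k\ge1$. Put
\[
\xi_k=\frac{\zeta_k}{h_k},\qquad f_k=\frac{\nu_km}{\tau_kh_k+\nu_km}\in[0,1],\qquad \pi_k=1-f_k-f_kt_kh_k\frac\gamma m .
\]
We have $|\xi_{k+1}|\ge|\pi_k||\xi_k|$, and $\xi_{k+1}=\pi_k\xi_k$ whenever $a(t_kh_k)=m$. As $1\le t_kh_k\le2M$,
\[
|\pi_k|^2=\big(1-f_k(1+t_kh_k)\big)^2+f_k^2t_k^2h_k^2\,\frac{1-m}m
\ge1-6Mf_k+\frac{f_k^2}{2m}\ge(1-36M^2m)\Big(1+\frac{f_k^2}{4m}\Big).
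\]
Let $\chi(f)=\log(1+f^2/(4m))$, $C=72M^2$ and $\ell=\log(1/(4m))$. We have shown that
\begin{equation}\label{eq:xi}
\log|\xi_{k+1}|^2-\log|\xi_k|^2\ge\chi(f_k)-Cm\qquad(k\ge1).
\end{equation}

Assume $N<\infty$, and let $K$ be the first index with $r_K\ge M/4$. For $1\le k<K$ we have $a(t_kh_k)=m>\rho$, so $K\le N$. Since $\xi_1=m^2$ and $|\xi_K|\le M$, inequality \eqref{eq:xi} gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^{K-1}\chi(f_k)\le5\ell+CmN .
\end{equation}

\emph{The logarithmic term.} We show that $CmN\ge\ell/2$. We may assume that the sum in \eqref{eq:sum} is at most $6\ell$.

A step with $\tau_k=0$ has $f_k=1$ and $\chi(f_k)\ge\ell$, so at most six steps $1\le k<K$ are of this kind. Each has $r_{k+1}\le\norm{y_k}\le3r_k$. Now $\log(r_K/r_1)\ge10$, $6\log3<7$ and $\log(r_{k+1}/r_k)\le\Delta_k/2$. Hence the sum of $\Delta_k$ over the steps $1\le k<K$ with $\tau_k>0$ is at least $6$.

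For such a step, Lemma \ref{lm:proj}(b) shows that $\sqrt{\Delta_k}$ is the distance from $x_{k+1}$ to the line $\R x_k$. Therefore $\sqrt{\Delta_k}\le M|\xi_{k+1}-\xi_k|$. Let $X=\max_{1\le k\le K}|\xi_k|$. Since $t_kh_k\le M/2$, we have $|\xi_{k+1}-\xi_k|\le X\min\{2,Mf_k/\sqrt m\}$, and so
\[
\Delta_k\le4M^4X^2\min\{1,f_k^2/(4m)\}\le8M^4X^2\chi(f_k).
\]
Summation gives $X^2\ge1/(8M^4\ell)$. On the other hand, $\sqrt m\,|\xi_N|\le\norm{v_N}\le m/2$. Summing \eqref{eq:xi} from the index at which $X$ is attained up to $N-1$, we find
\[
CmN\ge\log\frac{X^2}{|\xi_N|^2}\ge\log\frac1{2M^4\ell m}\ge\frac\ell2 .
\]

\emph{The term involving $\overline\beta$.} Let $Y_k=r_k^2/h_k\ge r_k\ge h_k$. For $1\le k<K$ we have $\inner{y_k}{v_k}=-m(t_kh_k+m)$. So \eqref{eq:id} with $z=0$ gives
\[
Y_{k+1}=(1-f_k)Y_k+f_k(t_kh_k+m)\le\big(1+f_k(\overline\beta+m)\big)Y_k .
\]
As $Y_1\le2$ and $Y_K\ge M/4$, it follows that $(\overline\beta+m)\sum_{k=1}^{K-1}f_k\ge10$.

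Next, $\chi(f)\ge f-2m$ on $[0,1]$. On $[0,2\sqrt m]$ this follows from $\chi(f)\ge f^2/(8m)$. On $[2\sqrt m,1]$, the function $\chi$ is concave and exceeds $f$ at both endpoints. By \eqref{eq:sum} and $\ell\le2CmN$,
\[
\frac{10}{\overline\beta+m}\le(11C+2)mN .
\]
Since $m=2M/\kappa$, the two bounds on $N$ prove the proposition.
\end{proof}

\begin{theorem}[Off-line iteration-complexity of Algorithm 1]\label{th:off}
Let $\dim\Ha\ge3$. There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\overline\beta\in(0,1]$,
\[
N_{\rm off}(\kappa,\overline\beta)=\Theta\Big(\kappa\log\kappa+\min\Big\{\kappa^2,\frac{\kappa}{\overline\beta}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Combine Propositions \ref{pr:up} and \ref{pr:low}.
\end{proof}

We add two remarks on Theorem \ref{th:off}.
\begin{enumerate}[label=(\roman*)]
\item There are three regimes. For $\overline\beta\le1/\kappa$, extrapolation gains at most a constant factor. For $1/\kappa\le\overline\beta\le1/\log\kappa$, it gains a factor of order $\kappa\overline\beta$. Beyond that, the order stays at $\kappa\log\kappa$.
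\item The parameters in Proposition \ref{pr:up} use two things that the past iterations do not reveal: the radius $R$, and the behavior of $G$ along the current ray. The next section shows that some such information is indispensable.
\end{enumerate}

\section{The on-line iteration-complexity}\label{sec:on}

In this section, $\Ha$ is infinite-dimensional and a rule with values in $[0,1]$ is fixed. We choose each $v_k$ after the rule has produced $w_k$, set $y_k=w_k-v_k$, and keep the pairs $(y_k,v_k)$ monotone. The main result is Theorem \ref{th:on}.

The construction has two phases. While $\beta_k$ stays below a threshold $b$, the iterates are forced along a prescribed slow path. The first larger $\beta_k$ is used to carry the iterate beyond a point of small residual. Since $r_k$ cannot decrease, the method then has to circle that point for a long time.

Let $\epsilon>0$ be small, and put
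\[
\theta=\epsilon^{1/4},\qquad b=100\theta^2,\qquad m=30\epsilon,\qquad \xi^2=20mb,\qquad \omega=40\epsilon/\theta .
\]
Both $\xi^2$ and $\omega^2$ have order $\epsilon^{3/2}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$, uniformly in the rule and in the iteration index. Let $e_0,e_1,\dots$ be orthonormal.

\subsection{The first phase}

Let $n_0=\lfloor1/(2\xi^2)\rfloor$ and $a_k=(1+\xi^2)^{k-1}$, so that $1\le a_k\le e^{1/2}$ for $1\le k\le n_0+1$. Let $K$ be the first index in $\{1,\dots,n_0\}$ with $\beta_K>b$, or $K=n_0+1$ if there is none. We answer $v_0=-(e_0+\xi e_1)$, so that $x_1=y_0=e_0+\xi e_1$.

\begin{proposition}\label{pr:one}
The vectors $v_k$, $1\le k<K$, can be chosen successively in the form
\[
v_k=-me_0+p_ke_k-q_ke_{k+1},\qquad 0<p_k<\xi/10,\quad q_k=p_k+m\xi,
\]
so that $x_k=a_k(e_0+\xi e_k)$ for $1\le k\le K$, the set $\{(y_k,v_k)\}_{0\le k<K}$ is monotone, and
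\begin{equation}\label{eq:cut}
\inner{v_k}{y_k}\ge-ma_k(1+0.6b)\qquad(1\le k<K).
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $x_k$ has the stated form and $\beta_k\le b$. The point $x'=a_{k+1}(e_0+\xi e_{k+1})$ lies on the boundary of $W_k$. For $v_k$ of the stated form,
\[
\xi v_k=\frac{p_k}{a_k}\,x_k-\frac{q_k}{a_{k+1}}\,x',
\]
so $x'$ is a positive combination of $x_k$ and $-v_k$. Moreover,
\[
\inner{x'-y_k}{v_k}=m(t_ka_k+m-a_{k+1})-P_k-Q_k,
\]
where $P_k=t_ka_k\xi p_k-p_k^2-q_k^2$ and $Q_k=a_{k+1}\xi q_k$. At $p_k=0$ this expression is at least $m(m-4\xi^2)>0$. At $p_k=\xi/10$ it is at most $3mb-0.18\xi^2+o(\xi^2)<0$. Choose $p_k$ so that it vanishes. Then $x_{k+1}=x'$ by the converse in Lemma \ref{lm:proj}.

We now have $m^2/2\le P_k+Q_k\le m(ba_k+m)$. The lower bound gives $q_k=\Omega(m^2/\xi)$. Hence $m\xi=o(q_k)$, $p_k=(1-o(1))q_k$, and $P_k\ge\frac34Q_k$. The upper bound then gives $Q_k\le\frac47m(ba_k+m)$. Since $\inner{v_k}{y_k}=\inner{v_k}{x_{k+1}}=-ma_{k+1}-Q_k$, inequality \eqref{eq:cut} follows.

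For $1\le i<j<K$, the product $\inner{v_i-v_j}{y_i-y_j}$ equals $P_i+P_j$ if $j\ge i+2$. If $j=i+1$, it has the additional term $q_i(t_ja_j\xi-2p_j)\ge0$. Finally, $\inner{v_j-v_0}{y_j-y_0}\ge(1-m)m-O(\xi^2)>0$.
\end{proof}

\subsection{The second phase}

In this subsection we assume $K\le n_0$. Put $R=\norm{w_K}\in[1+b,4]$ and $u=w_K/R$. Let $E$ be the span of $u,e_{K+1},e_{K+2},e_{K+3}$. Choose orthogonal coordinates $(h,s,\zeta)\in\R\times\R\times\C$ on $E$, with a common unit of length $L=(1+o(1))R$, in which
\[
w_K=(1-40\epsilon,\theta,0).
\]
All further vectors lie in $E$. They are measured in this unit, except when compared with vectors of the first phase. With $\gamma=\gamma(\omega^2)$, define
\[
G_*(h,s,\zeta)=(n(h),-\epsilon\omega,\gamma\zeta),\qquad n(h)=\max\{h-1,-\epsilon\},\qquad x^*=(1,2\theta,0).
\]
If $v=G_*(w)$ and $y=w-v$, then their first coordinates satisfy
\begin{equation}\label{eq:wall}
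y^h\le1,\qquad v^h\ge-\epsilon,\qquad (1-y^h)(v^h+\epsilon)=0 .
\end{equation}
We answer $v_k=G_*(w_k)$ for $k=K$ and for $k\ge K+2$. The one exceptional answer is
\[
v_{K+1}=(\overline n,\,-(\epsilon+\overline n)\omega,\,-\overline n\omega),\qquad\text{where }\ \overline n=w_{K+1}^h-1 .
\]
For $k>K$ we write $x_k=(h_k,s_k,\zeta_k)$.

\begin{lemma}\label{lm:two}
We have $(1-o(1))\epsilon\le\overline n\le2$ and $y_{K+1}=(1,y^s_{K+1},\overline n\omega)$ with $0<y^s_{K+1}=O(\omega)$. Moreover, with $a=(s_{K+2}^2+|\zeta_{K+2}|^2)^{1/2}$,
\[
h_{K+2}=1+O(\epsilon),\qquad \epsilon/4\le\omega a\le\epsilon/2,\qquad 0.3\le|\zeta_{K+2}|/s_{K+2}\le0.6 .
\]
In particular, $\theta/160\le a\le\theta/80$.
\end{lemma}
\begin{proof}
We have $v_K=-\epsilon(1,\omega,0)$ and $y_K=(1-39\epsilon,\theta+\epsilon\omega,0)$. As $\omega\theta=40\epsilon$,
\[
P_{H_K}(0)=h(1,\omega,0),\qquad h=1+\epsilon+O(\omega^2).
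\]
The inner product of this point with $w_K$ is at least $(1-3\theta^2)\norm{w_K}^2\ge\norm{w_K}^2/t_K$. So it lies in $W_K$ and equals $x_{K+1}$. The claims on $\overline n$ and $y_{K+1}$ follow.

At step $K+1$ we have $\inner{x_{K+1}}{v_{K+1}}>0$ and
\[
c_{K+1}=\overline n(h-1)+O(\overline n\omega^2)=(1+o(1))\overline n\epsilon .
\]
The component of $v_{K+1}$ orthogonal to $x_{K+1}$ is
\[
v^\perp=-\overline n\omega\,\big(O(\omega),\ 2+\epsilon/\overline n+o(1),\ 1\big).
\]
By the converse in Lemma \ref{lm:proj}, $x_{K+2}=x_{K+1}-c_{K+1}v^\perp/\norm{v^\perp}^2$. This step has length
\[
(1+o(1))\,\frac{\epsilon}{\omega}\,\big((2+\epsilon/\overline n)^2+1\big)^{-1/2}.
\]
The remaining claims follow from $0<\epsilon/\overline n\le1+o(1)$ and $\omega=o(\theta)$.
\end{proof}

Call a point $x=(h,s,\zeta)$ \emph{trapped} if $s>0$ and
\[
|h-1|\le\frac{a^2}{10},\qquad \big|\norm x^2-1-a^2\big|\le\frac{a^2}{10},\qquad \frac15\le\frac{|\zeta|}s\le\frac34 .
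\]
By Lemma \ref{lm:two}, $x_{K+2}$ is trapped. Every trapped point satisfies
\begin{equation}\label{eq:trap}
0.6a^2\le s^2+|\zeta|^2\le2a^2,\qquad |\zeta|\ge a/8,\qquad s-|\zeta|\ge a/8 .
\end{equation}

\begin{proposition}\label{pr:mono}
If $x_{K+2},\dots,x_k$ are trapped, then the set $\{(y_j,v_j)\}_{0\le j\le k}\cup\{(x^*,0)\}$ is monotone.
\end{proposition}
\begin{proof}
Call the pairs with $j<K$ \emph{old}, and all others, including $(x^*,0)$, \emph{new}. A new pair is \emph{regular} if it comes from $G_*$. Every new pair $(y,v)$ satisfies
\begin{equation}\label{eq:box}
1-\theta^2\le y^h\le1,\qquad 0\le y^s\le2\theta .
\end{equation}

\emph{Two new pairs.} Regular pairs are compatible with one another and with $(x^*,0)$, by \eqref{eq:wall}, \eqref{eq:box} and Lemma \ref{lm:rot}. For a regular pair $(y,v)$ with $y+v=(h,s,\zeta)$, \eqref{eq:wall} and Lemma \ref{lm:rot} give
\[
\inner{v_{K+1}-v}{y_{K+1}-y}\ge\overline n\omega\big(s-|\zeta|-O(\omega)\big)>0,
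\]
because $s-|\zeta|\ge a/8$. Next, for any $z=(h,s,0)$ with $h\le1$ and $s\ge\theta/5$,
\begin{equation}\label{eq:exc}
\inner{v_{K+1}}{y_{K+1}-z}\ge(\epsilon+\overline n)\omega\big(s-O(\omega)\big)-\overline n^2\omega^2>0 .
\end{equation}
This applies in particular to $z=x^*$.

\smallskip\emph{An old pair $(y_i,v_i)$ and a new pair $(y,v)$.} Here inner products are taken in the original unit, and we set $a_0=1$. Since $t_K>1+b$, we have $R-a_i\ge ba_i\ge b$.

The projection of $y$ onto the span of $e_0,\dots,e_K$ is $\eta u$, and \eqref{eq:box} gives $\eta\ge(1-3\theta^2)R\ge R-0.15b$. For $i\ge1$ we have $-\inner{v_i}{u}\ge m(1-\xi^2)$. So \eqref{eq:cut} yields
\begin{equation}\label{eq:old}
\inner{v_i}{y_i-y}\ge m\big(R-a_i-0.75ba_i-O(\xi^2)\big)\ge6\epsilon(R-a_i).
\end{equation}
The final bound also holds for $i=0$, where the left-hand side equals $\eta-1+O(\xi^2)$.

The projection of $y_i$ onto $E$ is $\lambda_iw_K$, where $\lambda_iR=\inner{y_i}{u}$. This number equals $t_ia_i+m+O(\xi^2)$ for $i\ge1$, and $1+O(\xi^2)$ for $i=0$. Hence
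\[
a_i-O(\xi^2)\le\lambda_iR\le(1+31\epsilon)R .
\]
In particular, $\lambda_i(1-40\epsilon)\le1$ and $\lambda_i\ge1/5$. For the exceptional pair, \eqref{eq:exc} with $z=\lambda_iw_K$ gives $\inner{v}{y-y_i}\ge0$. For $(x^*,0)$ this product is zero. For a regular pair, \eqref{eq:wall} and \eqref{eq:box} give
\[
\inner{v}{y-y_i}\ge-L^2\Big(\epsilon\big(1-\lambda_i(1-40\epsilon)\big)+2\epsilon\omega\theta\Big)\ge-5\epsilon(R-a_i)-O(\epsilon^2).
\]
Adding \eqref{eq:old}, we obtain $\inner{v_i-v}{y_i-y}\ge\epsilon b-O(\epsilon^2)>0$ in all cases. Two old pairs are compatible by Proposition \ref{pr:one}.
\end{proof}

\begin{proposition}\label{pr:stay}
There is an absolute constant $c_*>0$ such that, for small $\epsilon$, the iterate $x_{K+2+j}$ is trapped whenever $0\le j\le c_*a^2/\epsilon^2$.
\end{proposition}
\begin{proof}
Suppose that $x_{K+2},\dots,x_k$ are trapped. We examine step $k$, omit its index, and mark the next iterate with $+$. Write $n=v^h$. By \eqref{eq:wall}, \eqref{eq:trap} and $\omega a=\Theta(\epsilon)$,
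\begin{equation}\label{eq:ring}
\inner xv=nh+O(\epsilon^2)\ge-2\epsilon,\qquad c=(h-y^h)n+O(\epsilon^2)\le(h-1)n+O(\epsilon^2).
\end{equation}
The component of $v$ along the direction $(0,0,i\zeta)\perp x$ has size $t|\zeta|\,\mathrm{Im}\,\gamma=\Omega(\epsilon)$. Since $x^+-x=(\tau-1)x-\nu v$, Lemma \ref{lm:proj}(a) gives
\begin{equation}\label{eq:nu}
\nu\epsilon=O(\sqrt\Delta).
\end{equation}
By Proposition \ref{pr:mono}, $x^*$ lies in $H_0,\dots,H_k$, so $\Delta\le\norm{x^*}^2-1=4\theta^2$. Hence $1-\tau\le2\nu\epsilon=O(\theta)$, and $\tau\ge1/2$. By Lemma \ref{lm:proj}(b),
\[
x^+=x-\nu v^\perp,\qquad \Delta=\norm{x^+-x}^2=\nu c,
\]
where $v^\perp$ is the component of $v$ orthogonal to $x$.

Let $g=(s^2+|\zeta|^2)/\norm x^2\in[a^2/2,2a^2]$. By \eqref{eq:ring}, the first coordinate of $v^\perp$ is $gn+O(\epsilon^2)$. Also $(h^+-h)^2\le g\Delta$, because $x^+-x\perp x$. Using \eqref{eq:ring} and then \eqref{eq:nu}, we get
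\begin{align}
(h^+-1)^2-(h-1)^2&\le-2g\nu(h-1)n+g\Delta+O(\nu a^2\epsilon^2)\notag\\
&\le-g\Delta+O(\nu a^2\epsilon^2)\le a^2\big(-\Delta/4+O(\epsilon^2)\big).\label{eq:en}
\end{align}
Furthermore, $s^+=\tau s+\nu\epsilon\omega>0$ and $\zeta^+=(\tau-\nu t\gamma)\zeta$. With $\sigma=\nu/\tau\le2\nu$, we have
\[
1-\omega^2\le|1-\sigma t\gamma|^2\le1+16\nu^2\omega^2,\qquad \sigma\epsilon\omega/s=O(\nu\omega^2).
\]
Therefore, by \eqref{eq:nu},
\begin{equation}\label{eq:ratio}
\Big|\log\frac{|\zeta^+|}{s^+}-\log\frac{|\zeta|}{s}\Big|=O\big(\omega^2(1+\nu^2)\big)=O\Big(\frac{\epsilon^2+\Delta}{a^2}\Big).
\end{equation}

Now sum \eqref{eq:en} over $j\le c_*a^2/\epsilon^2$ consecutive steps starting at $K+2$. The initial term is $(h_{K+2}-1)^2=O(\epsilon^2)=o(a^4)$. So, for small $\epsilon$,
\[
(h_{K+2+j}-1)^2+\frac{a^2}4\sum\Delta=O(c_*a^4).
\]
By \eqref{eq:ratio}, the total change of $\log(|\zeta|/s)$ is then $O(c_*)$. The hidden constants do not depend on $c_*$. For $c_*$ small enough, Lemma \ref{lm:two} thus shows that $x_{K+2+j}$ is trapped. Induction on $j$ completes the proof.
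\end{proof}

\begin{theorem}[On-line iteration-complexity of Algorithm 1]\label{th:on}
Let $\Ha$ be infinite-dimensional. There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $\overline\beta\in(0,1]$,
\[
N_{\rm on}(\kappa,\overline\beta)\ge c\,\kappa^{3/2}.
\]
\end{theorem}
\begin{proof}
Fix a rule, and run the construction with $\epsilon=500/\kappa$ and $\rho=\epsilon/100$. Then $\kappa\rho=5$.

Suppose first that $K=n_0+1$. By \eqref{eq:cut}, and by inspection for $k=0$, the pair $(5e_0,0)$ is compatible with the pairs of Proposition \ref{pr:one}. Let $T$ be a maximal monotone extension of all these pairs. Then $d_0\le5$, and Algorithm 1 applied to $T$ reproduces the constructed run. As $\norm{v_k}\ge m>\rho$ for $k\le n_0$, we have $N>n_0=\Omega(\epsilon^{-3/2})$.

Suppose now that $K\le n_0$, and let $k=K+2+\lfloor c_*a^2/\epsilon^2\rfloor$. By Propositions \ref{pr:mono} and \ref{pr:stay}, the pairs up to index $k$, together with $(x^*,0)$, form a monotone set. A maximal monotone extension has $d_0\le5$ and again reproduces the run. In the original unit, \eqref{eq:trap} gives $\norm{v_j}\ge L\omega a/8\ge L\epsilon/32>\rho$ for $K+2\le j\le k$. All earlier residuals have norm at least $\epsilon/2$. Hence $N>c_*a^2/\epsilon^2=\Omega(\epsilon^{-3/2})$.
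\end{proof}

We close with three remarks on Theorem \ref{th:on}.
\begin{enumerate}[label=(\roman*)]
\item For $\overline\beta=1$, the best worst-case residual within $k$ steps has order $(d_0/\lambda)(\log k)/k$ off-line. On-line, its order is at least $(d_0/\lambda)k^{-2/3}$.
\item Exact proximal steps satisfy the relative-error criterion of \cite{ANGM} for every error tolerance. So both lower bounds also hold for the worst case of the inexact method with $\alpha_k\equiv0$ and constant stepsize.
\item We have not determined the on-line order. For $\overline\beta=1$ it lies between $\kappa^{3/2}$ and the bound $\kappa^2$ attained by $\beta_k\equiv0$. Randomized rules, parameters $\beta_k>1$, and the joint use of $\alpha_k$ and $\beta_k$ are not covered by our proofs.
\end{enumerate}

\end{document}
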